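# Strong Invariant Synthesis by Semidefinite Programming without Robustness or Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a polynomial program and a parametric template, the *strong invariant synthesis problem* asks for the set of parameters that turn the template into an inductive invariant. The Cluster algorithm of Wu et al. under-approximates this *valid set* by semidefinite programming (SDP). Its outputs converge in Lebesgue measure if the program variables are bounded and a certain level set is null. They are eventually non-empty if, in addition, the valid set has an interior point.

We give an SDP hierarchy, the Cascade algorithm, that needs none of these three assumptions and accepts every semialgebraic template. Assuming that the SDPs are solved exactly, we prove the following. (1) Each level returns a quantifier-free description of a subset of the valid set. Every valid parameter, even an isolated one, lies in this subset from some level on. (2) The output also defines connected cells on which validity is constant. From some finite level on, the cells that meet the subset form exactly the valid set. (3) At an explicit singly exponential level, independent of the coefficients, the cells cover the parameter space, and one more SDP per cell decides its validity. The method therefore also terminates when no invariant exists. Items (2) and (3) require computing connected components in the parameter space, a step that is not an SDP.

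## 1 Introduction

To prove a Hoare triple for a loop, one supplies an *inductive invariant*: an assertion that follows from the precondition, survives each iteration, and implies the postcondition on exit. Template-based methods look for it in a family of formulas indexed by parameters $\boldsymbol a$. The *weak* synthesis problem asks for one valid parameter, and the *strong* problem asks for the set $R_I$ of all of them.

For polynomial programs over the reals, quantifier elimination solves both problems [2, 9]. Convex optimization is an attractive alternative, but the direct sum-of-squares (SOS) encoding is bilinear. Wu, Wang, Xue, Zhan, Zhi and Yang [21] avoid the bilinearity with a technique of Lasserre [10]. Their Cluster algorithm writes $R_I=\{J\le 0\}$ for a value function $J$ and computes polynomials $h_d\ge J$ by SDP. They prove that the sets $R_{I,d}=\{h_d\le 0\}$ lie in $R_I$. They also prove two completeness properties for bounded program variables:

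- If $\{J=0\}$ has Lebesgue measure zero, then the measure of $R_I\setminus R_{I,d}$ tends to zero.
- If moreover the template is *robust*, meaning that $R_I$ has an interior point, then some $R_{I,d}$ is non-empty.

These assumptions exclude natural inputs. The measure condition fails for the loop body $x\gets -x$ (Example 1). Robustness usually fails for templates with equalities, and the Mask algorithm of [21] covers only a special class of those. Wu et al. also point out that the Cluster algorithm has no termination criterion.

**Contributions.** We remove all three assumptions and supply a termination criterion. At level $d$, the Cascade algorithm returns SOS polynomials $h_0,h_1,\dots$ in the parameters. It accepts $\boldsymbol a$ if the first non-zero value among $h_0(\boldsymbol a),h_1(\boldsymbol a),\dots$ exceeds $1$. Let $R_d$ be the accepted set. A *cell* is a connected component of a set $\{h_0=\dots=h_{j-1}=0,\ h_j>0\}$, and $\widehat R_d$ is the union of the cells that meet $R_d$. For every polynomial program and semialgebraic template, with SDPs solved exactly, we prove:

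- **Soundness (Theorem 3).** Validity is constant on each cell, and $R_d\subseteq\widehat R_d\subseteq R_I$.
- **Convergence (Theorem 4).** Every point of $R_I$ lies in $R_d$ for all large $d$. Moreover, $\widehat R_d=R_I$ for all large $d$.
- **Completeness (Theorem 5).** Suppose that the counterexamples are encoded by a polynomial of degree less than an even number $p$, in $n$ variables besides the parameters. At level $p^{2n+1}$ the cells cover the parameter space. One additional SDP, at any point of a cell, decides whether that cell is valid.

The set $R_d$ is obtained from SDPs alone. Listing the cells takes a real-algebraic computation, which involves only the parameters. The levels needed in Theorem 4 are not explicit. Our results concern what an SDP hierarchy can guarantee: we claim no better running time than quantifier elimination, and we report no experiments.

**Structure.** Section 2 fixes the setting. Section 3 presents the algorithm and proves the three theorems. Section 4 gives extensions, Section 5 discusses related work, and Section 6 concludes.

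## 2 Preliminaries

**Basic Notations.** The parameters are $\boldsymbol a\in\mathbb R^m$. We write $\mathbb B$ for the closed unit ball of $\mathbb R^m$ and put $b=1-\|\boldsymbol a\|^2$. The space $\mathbb R^d[\boldsymbol a]$ of polynomials of degree at most $d$ has dimension $N_d=\binom{m+d}{m}$. We identify its elements with their coefficient vectors and let $\mathbf m_d$ be the vector of its monomials. For $E\subseteq\mathbb R[\boldsymbol a]$, $Z(E)$ is the set of common zeros of $E$ in $\mathbb B$. The sum of the absolute values of the coefficients of $q$ is $\|q\|_1$, and this norm is submultiplicative.

### 2.1 SOS Certificates

Let $\Sigma^k$ be the set of SOS polynomials of degree at most $k$, and put
$$T^k=\{\sigma_0+\sigma_1b\mid \sigma_0,\sigma_1\in\Sigma^k\},\qquad T=\bigcup_k T^k .$$
Then $\Sigma^l\cdot T^k\subseteq T^{k+l}$ and $T^l\cdot T^k\subseteq T^{k+l+4}$. Membership in $T^k$ is an SDP constraint.

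We use two classical facts about a polynomial $q(y)$ in one variable. If $q\ge0$ on $\mathbb R$, then $q$ is SOS. If $q\ge0$ on $[0,\infty)$, then $q=\sigma_0+y\sigma_1$ with $\sigma_0,\sigma_1\in\Sigma^{\deg q}$. We also use the following two theorems.

**Theorem 1 (Krivine–Stengle Positivstellensatz [4, Sect. 4.4]).** *If the polynomial system $g_1\ge0$, $g_2\ge0$, $e_1=\dots=e_l=0$ has no real solution, then*
$$-1=\sigma_0+\sigma_1g_1+\sigma_2g_2+\sigma_3g_1g_2+\textstyle\sum_i v_ie_i$$
*for some SOS polynomials $\sigma_i$ and polynomials $v_i$.*

**Theorem 2 (Nie, Demmel and Sturmfels [17, Thm. 3.5 of the arXiv version]).** *A real polynomial that is strictly positive at all its real critical points is SOS modulo the ideal generated by its partial derivatives.*

### 2.2 Problem Formulation

**Program Model.** As in [21], a program is a loop over real variables $\boldsymbol x\in C_{\boldsymbol x}$ with guard $\mathit{Guard}$. Its $i$th branch has a condition $\mathit{Case}_i$ and a polynomial assignment $\boldsymbol x\gets\boldsymbol f_i(\boldsymbol x)$. We allow the guard, the branch conditions, the specifications $\mathit{Pre}$ and $\mathit{Post}$, and the template $I(\boldsymbol a,\boldsymbol x)$ to be arbitrary Boolean combinations of polynomial equations and inequalities.

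The state space $C_{\boldsymbol x}$ is any semialgebraic set, possibly the whole space. The parameter domain $C_{\boldsymbol a}$ is a semialgebraic subset of $\mathbb B$. Section 4.2 shows that this last condition loses no generality.

**Definition 1 (Valid Set).** The valid set $R_I$ consists of the $\boldsymbol a\in C_{\boldsymbol a}$ such that, for all $\boldsymbol x\in C_{\boldsymbol x}$ and all branches $i$,
$$\begin{aligned}
\mathit{Pre}(\boldsymbol x)&\implies I(\boldsymbol a,\boldsymbol x),\\
I(\boldsymbol a,\boldsymbol x)\wedge \mathit{Guard}(\boldsymbol x)\wedge \mathit{Case}_i(\boldsymbol x)&\implies I(\boldsymbol a,\boldsymbol f_i(\boldsymbol x)),\\
I(\boldsymbol a,\boldsymbol x)\wedge\neg \mathit{Guard}(\boldsymbol x)&\implies \mathit{Post}(\boldsymbol x).
\end{aligned}$$
The points of $\mathbb B\setminus R_I$ are called *invalid*.

A standard encoding turns the counterexamples into the zeros of one polynomial.

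**Lemma 1.** *One can write down an SOS polynomial $P\in\mathbb R[\boldsymbol a,\boldsymbol z]$, with $\boldsymbol z=(z_1,\dots,z_n)$, such that $\boldsymbol a\in\mathbb B$ is invalid if and only if $P(\boldsymbol a,\cdot)$ has a real zero.*

*Proof.* Invalidity has the form $\exists\boldsymbol x.\,\Psi(\boldsymbol a,\boldsymbol x)$, where $\Psi$ is built with $\wedge$ and $\vee$ from atoms $q=0$, $q\ge0$ and $q>0$. Replace these atoms by $q^2$, $(q-w^2)^2$ and $(qw^2-1)^2$ respectively, with a fresh variable $w$ for each occurrence. Replace $\wedge$ by a sum and $\vee$ by a product. By induction, a subformula holds at $(\boldsymbol a,\boldsymbol x)$ exactly when its polynomial vanishes for some values of its fresh variables. Let $\boldsymbol z$ consist of $\boldsymbol x$ and the fresh variables. ∎

Here $n$ is at most the number of program variables plus the number of atoms, and $\deg P\le\sum(2\deg q+4)$, summed over the atoms. From now on we fix $P$, with $n\ge1$, and an even integer $p\ge2$ with $p>\deg P$.

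**The Cluster Algorithm.** Suppose that each condition in Definition 1 has a conclusion of the form $l\le0$. The function $J(\boldsymbol a)$ of [21] is the maximum of $-1$ and the suprema of these polynomials $l$ over their premises. The Cluster algorithm returns either $\emptyset$ or $\{\boldsymbol a\in C_{\boldsymbol a}\mid h(\boldsymbol a)\le0\}$ for a polynomial $h\ge J$. Its assumptions cannot be dropped without changing the algorithm.

**Example 1.** In (a) and (b) the program is `while true do x ← −x`, and $a\in[-1,1]$.

(a) Take $C_x=[-1,1]$, precondition $x^2\le0$, and template $x^2-a\le0$. Then $R_I=[0,1]$, so the template is robust, but $J(a)=\max\{-a,0\}$. A polynomial $h\ge J$ is non-zero and non-negative on $[-1,1]$. Hence every output is a finite set.

(b) Take $C_x=\mathbb R$, precondition *true*, and template $ax^2-1\le0$. Then $R_I=[-1,0]$, but $J(a)=+\infty$ for $a>0$. Hence every output is empty.

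(c) Suppose that $C_{\boldsymbol a}=[-\frac12,\frac12]^2$ and $R_I=[0,\frac12]\times\{0\}$. If $h>0$ on $C_{\boldsymbol a}\setminus R_I$, then $h\ge0$ on $C_{\boldsymbol a}$ and $h(\cdot,0)$ is a non-zero polynomial. Hence any sound description by one inequality $h\le0$ contains only finitely many points.

## 3 Synthesizing Strong Invariants From Arbitrary Templates

Our certificates bound the *size of a smallest counterexample* by $1/h(\boldsymbol a)$, where sizes are normalized to be at least $1$. Where $h>1$, there is no counterexample. Such an $h$ must also vanish wherever validity changes, and in particular at every non-robust solution. We can therefore repeat the search on the zero set of $h$.

### 3.1 Penalty Certificates

Introduce a penalty weight $\lambda$ and one more variable $t$. Define
$$\Theta=1+\sum_{\nu=1}^n z_\nu^p+\lambda P,\qquad \theta=1+\sum_{\nu=1}^n z_\nu^p+t^2,$$
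$$D_0=\Theta-\theta=\lambda P-t^2,\qquad D_\nu=\frac{\partial\Theta}{\partial z_\nu}=p\,z_\nu^{p-1}+\lambda\frac{\partial P}{\partial z_\nu}\quad(1\le\nu\le n).$$
The cones $\Sigma^k$ and $T^k$ are taken in the variables $(\boldsymbol a,\boldsymbol z,t)$. Note that $\theta$ and $\theta-1$ are SOS.

**Lemma 2.** *(i) For $f\in\mathbb R^k[\boldsymbol a]$ there is $C>0$ with $C-f^2\in T^{2k}$. (ii) For $s\in\mathbb R[\boldsymbol a,\boldsymbol z]$ there are $C>0$ and $k\ge1$ with $C\theta^k-s\in T$.*

*Proof.* If $q(\boldsymbol y)$ has degree at most $2k$, then $C(1+\|\boldsymbol y\|^2)^k-q$ is SOS for large $C$, because $(1+\|\boldsymbol y\|^2)^k$ has a positive definite diagonal Gram matrix. Now use $Y^k-X^k=(Y-X)\sum_{i<k}X^iY^{k-1-i}$.

For (i), take $X=1+\|\boldsymbol a\|^2$ and $Y=2$, so that $Y-X=b$. For (ii), take $X=1+\|\boldsymbol a\|^2+\|\boldsymbol z\|^2$ and $Y=(n+2)\theta$. Then $Y-X\in T$, because each $1-z_\nu^2+z_\nu^p$ is SOS. ∎

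In place of $J$ we use the function
$$F(\boldsymbol a,\lambda)=\min_{\boldsymbol z\in\mathbb R^n}\Theta(\boldsymbol a,\boldsymbol z,\lambda)\ \ge 1\qquad(\lambda>0).$$

**Lemma 3.** *The minimum is attained, and $F$ is continuous and non-decreasing in $\lambda$. A point $\boldsymbol a\in\mathbb B$ is valid if and only if $F(\boldsymbol a,\lambda)\to\infty$ as $\lambda\to\infty$.*

*Proof.* Comparison with $\boldsymbol z=\boldsymbol 0$ restricts the minimization to $\sum z_\nu^p\le\lambda P(\boldsymbol a,\boldsymbol 0)$. Locally in $(\boldsymbol a,\lambda)$ it therefore runs over a fixed compact set, which gives attainment and joint continuity. Monotonicity follows from $P\ge0$.

If $P(\boldsymbol a,\boldsymbol z)=0$, then $F(\boldsymbol a,\lambda)\le1+\sum z_\nu^p$ for all $\lambda$. Conversely, suppose $F(\boldsymbol a,\cdot)\le C$. Then the minimizers are bounded and satisfy $P\le C/\lambda$, so they accumulate at a zero of $P(\boldsymbol a,\cdot)$. ∎

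**Definition 2 (Certificate Cone).** Let $d\ge1$, and let $E\subseteq\mathbb R[\boldsymbol a]$ be a subspace with a finite basis $(e_i)$. The set $M_d(E)$ consists of the $q\in\mathbb R[\boldsymbol a,\boldsymbol z,t]$ that admit an identity
$$\lambda\,(q-\tau)+r=\sum_{\nu=0}^n u_\nu D_\nu+\sum_i v_ie_i \tag{1}$$
with $\tau\in T^{2d+p}$, $r\in\mathbb R[\boldsymbol a,\boldsymbol z,t]$ and $u_\nu,v_i\in\mathbb R^{2d+p}[\boldsymbol a,\boldsymbol z,t,\lambda]$.

The remainder $r$ may not contain $\lambda$. Identity (1) is linear in $(q,\tau,r,u,v)$, so membership in $M_d(E)$ is an SDP constraint. The definition does not depend on the basis, and it has the following consequences.

- **(M1)** $M_d(E)$ is a convex cone that contains $T^{2d+p}$ and grows with $d$ and $E$.
- **(M2)** $\Sigma^{2k}\cdot M_d(E)\subseteq M_{d+k}(E)$.
- **(M3)** Each element of the ideal of $\mathbb R[\boldsymbol a,\boldsymbol z,t]$ generated by $P$ and $E$ lies in $M_d(E)$ for large $d$. For multiples of $P$, use $\lambda\cdot wP-wt^2=wD_0$.

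**Lemma 4 (Gap).** *Let $h\in\mathbb R[\boldsymbol a]$, and suppose that (1) holds for $q=1-h\theta$ with $\deg r\le k$. On $U=\{\boldsymbol a\in Z(E)\mid h(\boldsymbol a)>0\}$ put*
$$\lambda_h(\boldsymbol a)=2\Gamma\,\bigl(2/h(\boldsymbol a)\bigr)^k,\qquad\text{where }\Gamma=1+\|r\|_1 .$$
*Then, for $\boldsymbol a\in U$,*
$$h(\boldsymbol a)\,F(\boldsymbol a,\lambda_h(\boldsymbol a))\ \begin{cases}\le1&\text{if $\boldsymbol a$ is invalid,}\\ >2&\text{if $\boldsymbol a$ is valid.}\end{cases}\tag{2}$$
*In particular, validity is locally constant on $U$, and every $\boldsymbol a\in Z(E)$ with $h(\boldsymbol a)>1$ is valid.*

*Proof.* Fix $\boldsymbol a\in U$ and $\lambda>0$. Evaluate (1) at a minimizer $\boldsymbol z$ of $\Theta$ and at $t=\sqrt{\lambda P(\boldsymbol a,\boldsymbol z)}$. The right side vanishes, $\tau\ge0$, and $\theta=F(\boldsymbol a,\lambda)$. Every coordinate of $(\boldsymbol a,\boldsymbol z,t)$ has absolute value at most $\theta$, so $|r|\le\Gamma\theta^k$. Hence
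$$h(\boldsymbol a)F(\boldsymbol a,\lambda)\le1+\Gamma F(\boldsymbol a,\lambda)^k/\lambda.\tag{3}$$

If $\boldsymbol a$ is invalid, then $F(\boldsymbol a,\cdot)$ is bounded and non-decreasing. Letting $\lambda\to\infty$ in (3) gives $h(\boldsymbol a)\sup_\lambda F(\boldsymbol a,\lambda)\le1$.

Suppose that $\boldsymbol a$ is valid and the left side of (2) is at most $2$. By Lemma 3 and the intermediate value theorem, $F(\boldsymbol a,\lambda)=2/h(\boldsymbol a)$ for some $\lambda\ge\lambda_h(\boldsymbol a)$. Then (3) gives $2\le3/2$, a contradiction. This proves (2).

The left side of (2) is continuous on $U$ and avoids $(1,2]$, which gives local constancy. It is also at least $h(\boldsymbol a)$, which gives the last claim. ∎

The next two lemmas show that enough certificates exist. They are used only in the analysis. We give a new variable $y$ weight $p$ and all other variables weight $1$. Put
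$$S=(p-1)^n,\qquad \Delta=pS .$$

**Lemma 5.** *There is $\chi\in\mathbb R[\boldsymbol a,\lambda,y]$, monic of degree $S$ in $y$ and of weighted degree at most $\Delta$, such that $\chi(\boldsymbol a,\lambda,\theta)=\sum_{\nu=0}^n u_\nu D_\nu$ with $\deg u_\nu\le\Delta$.*

*Proof.* Modulo $D_\nu$ we may replace $z_\nu^{p-1}$ by $-(\lambda/p)\,\partial P/\partial z_\nu$. Since $\deg P<p$, this lowers the degree in $\boldsymbol z$ and does not raise the total degree. So for each of the $S$ exponents $\alpha\in\{0,\dots,p-2\}^n$ we obtain
$$\Theta\,\boldsymbol z^\alpha-\sum_\beta A_{\alpha\beta}(\boldsymbol a,\lambda)\,\boldsymbol z^\beta=\sum_{\nu=1}^n u_{\alpha\nu}D_\nu .\tag{4}$$
Here $\beta$ runs over the same exponents, $\deg A_{\alpha\beta}\le p+|\alpha|-|\beta|$, and $\deg u_{\alpha\nu}\le1+|\alpha|$.

Let $\chi=\det(y\,\mathrm{Id}-A)$. Expansion over permutations shows that $\chi$ has weighted degree at most $\Delta$. In the same way, the $(\boldsymbol 0,\alpha)$ entry of the adjugate of $\Theta\,\mathrm{Id}-A$ has degree at most $\Delta-p-|\alpha|$. Multiply (4) by this entry and sum over $\alpha$. This expresses $\chi(\boldsymbol a,\lambda,\Theta)$ in terms of $D_1,\dots,D_n$ with multipliers of degree at most $\Delta$. Finally, $\chi(\boldsymbol a,\lambda,\Theta)-\chi(\boldsymbol a,\lambda,\theta)$ is $D_0$ times a polynomial of degree at most $\Delta-p$. ∎

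Order the monomials $\lambda^iy^k$ lexicographically, comparing $i$ first. A non-zero element of $\mathbb R[\boldsymbol a][\lambda,y]$ then has a *leading coefficient* in $\mathbb R[\boldsymbol a]$.

**Lemma 6.** *Let $Q\in\mathbb R[\boldsymbol a][\lambda,y]$ be non-zero, of weighted degree at most $\delta$ and of degree at most $K$ in $y$, where $K\ge1$. Suppose that*
$$Q(\boldsymbol a,\lambda,\theta)=\sum_{\nu=0}^nu_\nu D_\nu+\sum_iv_ie_i\tag{5}$$
*with multipliers of degree at most $\delta$. Let $f$ be the leading coefficient of $Q$. Then there is $c\in\mathbb R$ such that $c-f^2\theta\in M_d(E)$ for all $d>K\delta$.*

*Proof.* Let $\lambda^jy^k$ be the leading monomial of $Q$. The coefficient of $\lambda^j$ on the left of (5) has the form
$$q=f\theta^k-g,\qquad g=\sum_{l<k}g_l(\boldsymbol a)\,\theta^l,$$
and each of its summands has degree at most $\delta$.

Multiply (5) by $\lambda^{1-j}$ and delete the negative powers of $\lambda$ from every multiplier. The $D_\nu$ and $e_i$ have degree at most $1$ in $\lambda$, so the deletion affects only the powers $\lambda^0,\lambda^{-1},\dots$. The new right side is a polynomial, and therefore equals $\lambda q+r$ with $r$ free of $\lambda$. Its multipliers have degree at most $\delta+1$. Since $d>K\delta$, it follows that
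$$wq\in M_d(E)\quad\text{for all }w\in\mathbb R[\boldsymbol a,\boldsymbol z,t]\text{ with }\deg w\le(2K-1)\delta+p.\tag{6}$$

If $k=0$, then $q=f$, and $w=-f\theta$ proves the claim with $c=0$.

Let $k\ge1$. The polynomials $k\sum_lg_l^2\theta^{2l}-g^2$ and $\theta^{2k-2}-\theta^{2l}$, for $l<k$, lie in $\Sigma^{2\delta}$. With Lemma 2(i) applied to each $g_l$, this gives $C\theta^{2k-2}-g^2\in T^{2\delta}$ for some $C$. Put $\eta=f\theta$, which has degree at most $\delta$. Then
$$\eta^{2k-2}(C-\eta^2)=f^{2k-2}(C\theta^{2k-2}-g^2)-f^{2k-2}(f\theta^k+g)\,q .$$
The first term lies in $T^{2k\delta}$, and (6) applies to the second. So the left side lies in $M_d(E)$.

For large $c$, the univariate polynomial $c-y^2-y^{2k-2}(C-y^2)$ is non-negative and hence SOS. Substituting $y=\eta$ gives an element of $\Sigma^{2k\delta}$, and so $c-\eta^2\in M_d(E)$. Adding $\eta^2-f^2\theta=f^2\theta(\theta-1)\in\Sigma^{2\delta}$ finishes the proof. ∎

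### 3.2 Cascade Algorithm

For a subspace $E\subseteq\mathbb R^d[\boldsymbol a]$, define
$$\Phi_d(E)=\{f\in\mathbb R^d[\boldsymbol a]\mid c-f^2\theta\in M_d(E)\text{ for some }c\in\mathbb R\}.$$
For a symmetric matrix $G$, write $h_G=\mathbf m_d^\top G\,\mathbf m_d$. Each stage of the algorithm solves two programs. The first finds $\Phi_d(E)$:
$$\max\ \operatorname{tr}Y\quad\text{s.t.}\quad 0\preceq Y\preceq\mathrm{Id},\quad c\in\mathbb R,\quad c-h_Y\theta\in M_d(E).\tag{7}$$
The second selects a certificate:
$$\sup\ \det\bigl(G|_{\Phi_d(E)}\bigr)\quad\text{s.t.}\quad G\succeq0,\quad\operatorname{tr}G\le2^d,\quad1-h_G\theta\in M_d(E).\tag{8}$$
Determinant maximization can be written as an SDP [3]. By a *solution* of (8) we mean any feasible $G$ whose value is at least half the supremum, so the supremum need not be attained.

**Lemma 7.** *(i) $\Phi_d(E)$ is a subspace that contains $E$ and grows with $d$ and $E$.*

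*(ii) The only optimal $Y$ in (7) is the orthogonal projector onto $\Phi_d(E)$.*

*(iii) If $\Phi_d(E)\ne\{0\}$, then (8) has solutions. Every solution $G$ has range $\Phi_d(E)$ and satisfies $G'\preceq6N_d\,G$ for all feasible $G'$.*

*Proof.* (i) Closure under scaling and monotonicity follow from (M1). Closure under sums follows from $2f^2\theta+2g^2\theta-(f+g)^2\theta=(f-g)^2\theta\in\Sigma^{2d+p}$. For $f\in E$, the identity $\lambda(-f^2\theta)=(-\lambda f\theta)f$ has the form (1).

(ii) Suppose $Y\succeq0$ and $c-h_Y\theta\in M_d(E)$. If $f$ is in the range of $Y$, then $Y\succeq\epsilon ff^\top$ for some $\epsilon>0$. Adding $(h_Y-\epsilon f^2)\theta\in\Sigma^{2d+p}$ shows that $f\in\Phi_d(E)$. So every matrix feasible in (7) or (8) has its range in $\Phi_d(E)$. In (7) this gives $\operatorname{tr}Y\le\dim\Phi_d(E)$, with equality only for the projector. The projector is feasible, as one sees by summing certificates over an orthonormal basis.

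(iii) A small multiple of the projector is feasible, and the trace is bounded. So the supremum is positive and finite, and every solution has range $\Phi_d(E)$. Restrict all matrices to this space, of dimension $N\le N_d$. Let $\kappa$ be the largest eigenvalue of $G^{-1/2}G'G^{-1/2}$. The feasible set is convex, so
$$2\det G\ \ge\ \det\Bigl(\bigl(1-\tfrac1N\bigr)G+\tfrac1NG'\Bigr)\ \ge\ \bigl(1-\tfrac1N\bigr)^{N-1}\frac\kappa N\det G\ \ge\ \frac{\kappa}{3N}\det G,$$
where $0^0=1$. Hence $\kappa\le6N$. ∎

Part (iii) says that the selected polynomial is within a factor $6N_d$ of the largest feasible value at every point simultaneously.

> **Algorithm 1: The Cascade Algorithm**
>
> **Input:** the polynomial $P$ of Lemma 1 and a level $d\ge1$.
>
> 1. Set $E_0=\{0\}$ and $j=0$.
> 2. Compute $E_{j+1}=\Phi_d(E_j)$ from (7). If $E_{j+1}=E_j$, return $(h_0,\dots,h_{j-1})$.
> 3. Compute a solution $G$ of (8) with $E=E_j$, and set $h_j=h_G$.
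> 4. If $1\in E_{j+1}$, return $(h_0,\dots,h_j)$ and report that the run is *exhaustive*.
> 5. Increase $j$ by one and go to Step 2.

The spaces $E_j$ increase strictly, so at most $N_d$ polynomials are returned. For fixed $d$ and $p$, all the SDPs have size polynomial in $m+n$.

Put $V_j=Z(E_j)$, so that $\mathbb B=V_0\supseteq V_1\supseteq\cdots$. By Lemma 7(iii), $V_{j+1}$ is the zero set of $h_j$ in $\mathbb B$. The accepted set is
$$R_d=\bigcup_j\{\boldsymbol a\in V_j\mid h_j(\boldsymbol a)>1\}.$$
The *cells* are the connected components of the sets $V_j\setminus V_{j+1}$. These sets are semialgebraic, so there are finitely many cells. In an exhaustive run they partition $\mathbb B$. We let $\widehat R_d$ be the union of the cells that meet $R_d$.

To compare levels, write $E_{j,d}=\Phi_d^{\,j}(\{0\})$ for all $j\ge0$. By Lemma 7(i), these spaces grow with both $j$ and $d$.

**Proposition 1.** *There is $L$ such that $1\in E_{L,d}$ for all $d\ge p^{2n+1}$. In particular, every run at such a level is exhaustive.*

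*Proof.* Note that $d>S\Delta$. Let $c_1,\dots,c_L\in\mathbb R^\Delta[\boldsymbol a]$ be the non-zero coefficients of $\chi$, in decreasing order of their monomials $\lambda^iy^k$. We show by induction that $c_1,\dots,c_j\in E_{j,d}$.

Assume this for some $j<L$. In the identity of Lemma 5, move the first $j$ terms of $\chi$ to the right side. The result has the form (5) with $E=E_{j,d}$, $\delta=\Delta$ and $K=S$, and its leading coefficient is $c_{j+1}$. Lemma 6 gives $c_{j+1}\in E_{j+1,d}$.

Since $\chi$ is monic in $y$, one of the $c_j$ equals $1$. The run cannot stop in Step 2, because the sequence $E_{j,d}$ would then become constant without containing $1$. ∎

### 3.3 Soundness, Convergence, and Completeness

The following results hold for every program and template of Section 2.2, whichever solutions of (8) are chosen. We assume exact arithmetic throughout.

**Theorem 3 (Soundness).** *At every level $d$, each cell consists only of valid points or only of invalid points, and $R_d\subseteq\widehat R_d\subseteq R_I$.*

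*Proof.* Apply Lemma 4 with $E=E_j$ and $h=h_j$, so that $U=V_j\setminus V_{j+1}$. It shows that the points of $R_d$ are valid. It also shows that validity is locally constant on $U$, and hence constant on each cell. Every point of $R_d$ lies in a cell, and the inclusions follow. ∎

**Theorem 4 (Convergence).** *(i) Every $\boldsymbol a_0\in R_I$ belongs to $R_d$ for all sufficiently large $d$.*

*(ii) $\widehat R_d=R_I$ for all sufficiently large $d$.*

*Proof.* For each $j\le L$, the sets $Z(E_{j,d})$ decrease with $d$, and they stabilize by Hilbert's basis theorem. Choose $d_1\ge p^{2n+1}$ such that the sets $V_j$, and hence the cells, are the same at all levels $d\ge d_1$.

(i) By Proposition 1, $\boldsymbol a_0\in V_j\setminus V_{j+1}$ for some $j$, and $h_j$ is computed at every level $d\ge d_1$. We construct a feasible point of (8) whose polynomial is exponentially large at $\boldsymbol a_0$.

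Put $E=E_{j,d_1}$. Choose $f\in E_{j+1,d_1}$ with $f(\boldsymbol a_0)\ne0$, scaled so that $1-f^2\theta\in M_{d_1}(E)$. By Lemma 4 with $h=f^2$, there is $\rho>0$ such that all points of $V_j$ at distance at most $\rho$ from $\boldsymbol a_0$ are valid. Let $g=\|\boldsymbol a-\boldsymbol a_0\|^2-\rho^2$. Then the system
$$b\ge0,\qquad -g\ge0,\qquad P=0,\qquad e_i=0\ \text{ for all }i$$
has no real solution. By Theorem 1 and (M3), there is $s\in T\cap\mathbb R[\boldsymbol a,\boldsymbol z]$ such that $sg-1\in M_d(E)$ for large $d$. By Lemma 2(ii), fix $C>0$ and $k\ge1$ with $C\theta^k-s\in T$.

Let $\phi=1-g/4$. Then $\phi(\boldsymbol a_0)=1+\rho^2/4$, and $\phi\in T$ because
$$4\phi=\rho^2+2b+2(1-\|\boldsymbol a_0\|^2)+\|\boldsymbol a+\boldsymbol a_0\|^2 .$$
For $\ell\ge1$, the polynomial $1-y^{2\ell}+y^{2\ell+1}$ is non-negative on $[0,\infty)$. Therefore
$$4-g\phi^{2\ell}=4(1-\phi^{2\ell}+\phi^{2\ell+1})\in T^{4\ell+O(1)} .$$

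Now consider the telescoping identity
$$\begin{aligned}
4C-f^{2k+2}\phi^{2\ell}\theta={}&f^{2k}\phi^{2\ell}(1-f^2\theta)+f^{2k}\phi^{2\ell}(sg-1)+f^{2k}s\,(4-g\phi^{2\ell})\\
&+4f^{2k}(C\theta^k-s)+4C(1-f^2\theta)\sum_{i<k}(f^2\theta)^i .
\end{aligned}$$
By (M1) and (M2), each term on the right lies in $M_{2\ell+d_2}(E)$, for a constant $d_2$ independent of $\ell$. Put $\psi_\ell=f^{k+1}\phi^\ell/(2\sqrt C)$. After enlarging $d_2$, we have
$$1-\psi_\ell^2\theta\in M_{2\ell+d_2}(E),\qquad\deg\psi_\ell\le2\ell+d_2 .$$

Fix $0<\beta\le1/4$ with $\|\phi\|_1^{2\beta}<2$, and take $\ell=\lfloor\beta d\rfloor$. The matrix $\psi_\ell\psi_\ell^\top$ has trace at most $\|\psi_\ell\|_1^2=O(\|\phi\|_1^{2\ell})=o(2^d)$. Since $E\subseteq E_{j,d}$, this matrix is feasible in (8) at stage $j$ for all large $d$. By Lemma 7(iii),
$$h_j(\boldsymbol a_0)\ \ge\ \frac{\psi_\ell(\boldsymbol a_0)^2}{6N_d}=\frac{f(\boldsymbol a_0)^{2k+2}\,(1+\rho^2/4)^{2\lfloor\beta d\rfloor}}{24\,C\,N_d}.$$
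The right side tends to infinity, because $N_d$ is polynomial in $d$. So $\boldsymbol a_0\in R_d$ for all large $d$.

(ii) For $d\ge d_1$ the cells form a fixed finite partition of $\mathbb B$, and $R_I$ is a union of cells by Theorem 3. Apply (i) to one point in each valid cell. ∎

By dominated convergence, part (i) gives $\mu(R_I\setminus R_d)\to0$ for *every* finite Borel measure $\mu$ on $R_I$. For Lebesgue measure this is the conclusion of the convergence theorem of [21], now without its hypotheses. One may equally take length on the segment of Example 1(c). Part (i) also shows that $R_d\ne\emptyset$ for all large $d$ whenever $R_I\ne\emptyset$, which is semi-completeness without robustness.

To obtain termination, we test cells directly. Let $\boldsymbol a\in V_j\setminus V_{j+1}$, and fix $\lambda=\lambda_{h_j}(\boldsymbol a)$, a number that can be read off the certificate found in Step 3. Let $\mathbf z$ be the vector of the $S$ monomials $\boldsymbol z^\alpha$ with $\alpha\in\{0,\dots,p-2\}^n$. Consider the program
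$$\text{find }H\succeq0\quad\text{s.t.}\quad\Theta(\boldsymbol a,\boldsymbol z,\lambda)-\frac2{h_j(\boldsymbol a)}\equiv\mathbf z^\top H\,\mathbf z\pmod{D_1,\dots,D_n}.\tag{9}$$
Here $D_1,\dots,D_n$ are polynomials in $\boldsymbol z$ alone. Their leading monomials $z_\nu^{p-1}$ are pairwise coprime, so they form a Gröbner basis. Taking remainders turns (9) into an SDP with one $S\times S$ matrix.

**Theorem 5 (Completeness).** *Run Algorithm 1 for $d=1,2,\dots$ until a run is exhaustive, and then solve (9) at one point of each cell. This procedure stops at a level $d\le p^{2n+1}$, and all its SDPs have size $p^{O(n(m+n))}$. The union of the cells for which (9) is feasible equals $R_I$. In particular, the procedure either finds a valid parameter or proves that there is none.*

*Proof.* Proposition 1 bounds the level. Identity (1) involves polynomials of degree $O(d+p)$ in $m+n+2$ variables, and $\dim E_j\le N_d$. This bounds the size. The cells of an exhaustive run partition $\mathbb B$. By Theorem 3, it remains to show that (9) is feasible exactly when $\boldsymbol a$ is valid.

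If $\boldsymbol a$ is valid, then by (2) the left side of the congruence in (9) is positive on $\mathbb R^n$. Its partial derivatives are $D_1,\dots,D_n$, so it is SOS modulo them by Theorem 2. Replacing each squared polynomial by its remainder gives a feasible $H$.

If $\boldsymbol a$ is invalid, then by (2) the same polynomial is negative at its minimizer. All of $D_1,\dots,D_n$ vanish there, so no $H\succeq0$ satisfies the congruence. ∎

The cells and their sample points can be computed by standard real-algebraic algorithms [2], applied to $b,h_0,h_1,\dots$ in the $m$ parameters. At high levels this list is short.

**Proposition 2.** *For all sufficiently large $d$, Algorithm 1 returns at most $m+1$ polynomials.*

*Proof.* Let $\mathfrak I_j=\bigcup_dE_{j,d}$. This is an ideal of $\mathbb R[\boldsymbol a]$, by Lemma 2(i) and the identity
$$Cc-(wf)^2\theta=C(c-f^2\theta)+(C-w^2)f^2\theta .$$
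Suppose $\mathfrak I_j$ is proper, and let $\mathfrak p$ be a minimal prime over it. Localizing at $\mathfrak p$ gives $w\notin\mathfrak p$ and $k\ge1$ with $w\mathfrak p^k\subseteq\mathfrak I_j$.

Obtain $\chi'$ from $\chi$ by deleting the terms whose coefficients lie in $\mathfrak p$. The term $y^S$ survives, so $\chi'\ne0$. By Lemma 5, $w\,\chi'(\boldsymbol a,\lambda,\theta)^k$ lies in the ideal generated by $D_0,\dots,D_n$ and $\mathfrak I_j$. By Lemma 6, the leading coefficient of $w\chi'^{\,k}$ belongs to $\mathfrak I_{j+1}$. It is a product of elements outside $\mathfrak p$, so it lies outside $\mathfrak p$.

Thus $\mathfrak I_{j+1}$ contains $\mathfrak I_j$ and lies in none of its minimal primes. The Krull dimension of $\mathbb R[\boldsymbol a]/\mathfrak I_j$ therefore drops at every step, starting from $m$. Hence $1\in\mathfrak I_{m+1}$, which means that $1\in E_{m+1,d}$ for all large $d$. ∎

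**Example 2.** Consider the non-terminating loop with body $(x_1,x_2)\gets(x_1+2x_2,\ x_1+x_2)$ on $\mathbb R^2$ and precondition $x_1=x_2=0$. We look for invariant lines $x_2=ax_1$ with $a\in[-1,1]$.

Put $q=1-2a^2$. On the line, one iteration changes $x_2-ax_1$ from $0$ to $qx_1$. Hence $R_I=\{\pm1/\sqrt2\}$, and the template is not robust. It is not a masked template in the sense of [21] either, since each assignment uses both variables.

We may take $P=(w-1)^2$ with $w=qz$, and $p=8$. Consider the ideal generated by $P$ and the $\lambda$-free polynomial
$$(w-1)D_1-2qD_0=8z^7(w-1)+2qt^2 .$$
Each of its elements lies in $M_d(\{0\})$ for large $d$. Modulo this ideal, $q^8z^8\equiv1+8(w-1)$ and $q^8t^2\equiv-4(w-1)$. Therefore
$$4-q^8\theta\equiv(1-q^8)+2(w-2)^2 .$$
The right side is in $T$, since $1-q^2=4a^2b$. So $q^4\in E_1$ for large $d$, and $V_1\subseteq R_I$. Equality holds by Theorem 3, as both valid points are limits of invalid ones.

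At the next stage, $P\cdot(1+w+w^2+w^3)^2=(1-w^4)^2$ is congruent to $1$ modulo $q^4$. By (M3), $-\theta\in M_d(E_1)$ for large $d$. Then $1\in E_2$, and the constant polynomial $2^d$ is feasible in (8). Lemma 7(iii) gives $h_1\ge2^d/(6(d+1))>1$. So for all large $d$ the run is exhaustive after two stages, and $R_d=\{\pm1/\sqrt2\}$.

## 4 Extensions of Cascade Algorithm

### 4.1 Nested Loops and Continuous Dynamics

The shape of the program was used only in Lemma 1. Theorems 3–5 therefore hold for every set $\{\boldsymbol a\in C_{\boldsymbol a}\mid\forall\boldsymbol x.\,\Psi(\boldsymbol a,\boldsymbol x)\}$ with $\Psi$ quantifier-free. This covers nested loops and finite control flow graphs, with one template per location. It also covers invariants of polynomial differential equations on semialgebraic domains, because Liu, Zhan and Zhao [13] characterize their invariance by a formula of this kind.

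### 4.2 Unbounded Parameters

The map $\boldsymbol a'\mapsto\boldsymbol a'/(1-\|\boldsymbol a'\|^2)$ is a homeomorphism from the open unit ball onto $\mathbb R^m$. Substitute it into the template and into the description of $C_{\boldsymbol a}$, and clear the positive denominators. The result is an instance with parameter domain inside $\mathbb B$, whose valid set is mapped bijectively onto the original one. Theorems 3–5 thus apply to any semialgebraic parameter domain, with $n$ and $p$ taken from the new instance.

## 5 Related Work

**Constraint Solving.** Quantifier elimination is complete for template-based synthesis [9], and one block of quantifiers can be eliminated in singly exponential time [2, 18]. Chatterjee et al. [5] reduce weak synthesis to non-convex quadratic programming through Putinar's theorem.

*Comparison with [21].* We take the problem, and the idea of treating the parameters as variables of the SOS multipliers, from Wu et al. and Lasserre [10]. We change the quantity that is certified, the objective, and the form of the output. Table 1 compares the guarantees. Our SDPs have more variables and higher degrees than theirs.

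| | Cluster [21] | Cascade |
|---|---|---|
| Program variables | bounded | unrestricted |
| Convergence | in Lebesgue measure, if $\{J=0\}$ is null | at every valid point |
| Eventually non-empty | if the template is also robust | whenever $R_I\ne\emptyset$ |
| Exact valid set | not in general | at a finite level, as a union of cells |
| Termination criterion | none | met by level $p^{2n+1}$ |

*Table 1. Guarantees of the two hierarchies when the SDPs are solved exactly.*

**SOS Approximation of Sets.** Magron, Henrion and Lasserre [15] approximate projections of compact sets in volume. Jones [8] obtains Hausdorff convergence for strict sublevel sets on compact domains. Recent work gives sharp degree bounds for Archimedean quadratic modules [1, 23]. Zhao and Gan [23] combine Stengle certificates with univariate polynomials of high degree, and the telescoping identity in Theorem 4 is a device of the same kind.

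Determinant maximization over Gram matrices was proposed as a heuristic in [14], and Lemma 7(iii) is the classical argument behind John's ellipsoid theorem [7]. Reading equations from SDP solutions of maximal rank follows the approach to real radicals in [11].

**Critical Point Methods.** Perturbing by $\sum z_\nu^p$ and taking a characteristic polynomial, as in Lemma 5, is standard in real elimination [2, 18] and in polynomial optimization [6]. Program (9) is the gradient relaxation of [16, 17]. The second half of Lemma 6 is a version, with degree bounds, of the principle that an element integral over bounded elements is bounded [19]. Decomposing a parameter space into regions of constant real solvability is the purpose of border polynomials [22] and discriminant varieties [12]. The general decidability result behind all such methods is Tarski's [20].

Those decompositions are computed by symbolic elimination, whereas Algorithm 1 never forms $\chi$. To our knowledge, the new points are that the convex condition $1-h\theta\in M_d(E)$ certifies such a decomposition, and that iterating it reaches every valid parameter.

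## 6 Conclusions and Future Work

With exact SDP solving, a hierarchy can be sound at every level and still reach every valid parameter of an arbitrary semialgebraic template. Together with a cell decomposition of the parameter space and one SDP per cell, it determines the valid set at an explicit level.

The main open issue is numerical. A valid set with empty interior can disappear under small perturbations, so program (7) requires an exact rank decision. An implementation would need exact recovery of the spaces $E_j$, followed by a check of identity (1). It would also be useful to bound the levels in Theorem 4 in terms of the bit size of the input.
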